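# Privacy-Preserving Signals with Growing Privacy Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strack and Yang (2024) show that, for fixed privacy sets, the privacy-preserving signals are the garblings of reordered quantile signals. We extend their theorem to privacy sets that grow over a compact set of dates, possibly a continuum. A *record* is a family of signals in which later signals are obtained from earlier ones by deleting information. Suppose that the privacy sets vary continuously and have conditionally atomless increments. Then every privacy-preserving record that has a joint density with the protected information is dominated by one record that is a reordered quantile signal at *every* date. With one date, these assumptions hold automatically. If in addition the whole state is eventually protected, the future increments of some Brownian motion form such a record. For finite event histories in which a next event is never certain, such a record exists if and only if one measure dominates the conditional laws of the event dates.

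**Keywords:** Privacy-preserving signal, reordered quantile signal, data deletion, filtration, independent complement.

## 1 Introduction

The information that must be kept private often changes over time. Convictions are sealed, debts expire, and consent to the use of data lapses. A data holder who complies by deleting information cannot later consult the original.

For example, consider a credit bureau whose file must reveal nothing about a borrower's history up to a cutoff date. Removing old entries is not enough, because recent entries are correlated with them. For a fixed cutoff, Theorem 1 of Strack and Yang (2024) identifies the most informative compliant files: they are the reordered quantile signals. But the cutoff advances, and tomorrow's file must be computed from today's. A file that is undominated today may contain nothing informative that can be kept tomorrow.

This paper asks whether the bureau can stay on the Blackwell frontier at all dates. We call the family of its successive files a *record*. We call the privacy sets *diffuse* if the information that becomes protected between any two dates is conditionally atomless.

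Theorem 1 concerns continuous, diffuse privacy sets. It starts from any privacy-preserving record that has a joint density with the protected information. It shows that this record can be enlarged into one that is a reordered quantile signal at every date. The dates may form a continuum, and no Markov property is needed. With one date the assumptions are automatic, and we recover the theorem of Strack and Yang. Examples show that neither diffuseness nor the density can simply be dropped.

Theorem 2 shows that the format of the file can be fixed in advance. If the privacy sets are continuous and diffuse and eventually cover the whole state, the state can be encoded as a Brownian path. The bureau then stays on the frontier by deleting the increments before the cutoff.

Theorem 3 treats histories that consist of finitely many events, with a next event never certain. These are not diffuse, and we give a necessary and sufficient condition for staying on the frontier.

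**Related Literature.** The closest work is Strack and Yang (2024). Xu and Zhao (2025) extend it to general limits on leakage. He, Sandomirskiy and Tamuz (2023) and Ercan (2026) study when one privacy-preserving signal is most informative about a given variable. Rassouli, Rosas and Gündüz (2019) require independence from several variables separately. In these papers the protected information is fixed. Koufogiannis, Han and Pappas (2016) construct releases that are optimal simultaneously across levels of differential privacy.

Mathematically, we construct nested *independent complements* to the members of a filtration. Rokhlin (1952) constructs a complement to one σ-algebra, and Sudakov (1979) constructs a common complement to two under a density assumption. The transformation of Rosenblatt (1952) handles a finite chain. We know of no earlier result for general diffuse filtrations in continuous time; §6.1 explains why the usual constructions do not suffice.

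The proofs borrow three ideas: the one-time pad (Shannon 1949), the construction of isomorphisms as limits of couplings (see Burton, Keane and Serafin 2000), and Poisson embedding (see Brémaud and Massoulié 1996).

## 2 Model

**States and Signals.** The state $\omega$ lies in a standard Borel space $(\Omega,\mathcal F)$ with prior $\mathbb P$. A signal is a random variable with values in a standard Borel space, generated from $\omega$ and independent randomization. We identify σ-algebras up to null sets, and "is a function of" is meant almost surely. Every sub-σ-algebra is then generated by a random variable.

**Privacy Sets.** The dates form a compact set $T\subset\mathbb R$, with first date $\underline t$ and last date $\bar t$. The privacy sets at date $t$ form a σ-algebra $\mathcal P_t=\sigma(\theta_t)\subseteq\mathcal F$, which increases with $t$.

**Definition 1** (Records). A *record* is a family of signals $s=(s_t)_{t\in T}$ such that $s_u$ is a function of $s_t$ whenever $t<u$. It is *privacy-preserving* if $s_t$ is independent of $\theta_t$ for every $t$.

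**Definition 2** (Dominance). A record $s^\star$ *dominates* $s$ if the two can be realized jointly with $\omega$ so that $s_t$ is a function of $s^\star_t$ for every $t$.

Dominance implies Blackwell dominance at each date.

**Definition 3** (Continuous and Diffuse Families). A monotone family of σ-algebras $(\mathcal G_t)_{t\in T}$ is *continuous* if $t\mapsto\mathbb E[g\mid\mathcal G_t]$ is continuous in $L^1$ for every integrable $g$. It is *diffuse* if, for any two distinct dates, a generator of the larger σ-algebra has an almost surely atomless law conditional on the smaller.

**Remark 1.** Continuity is automatic if $T$ is finite, and diffuseness is vacuous if $T$ is a singleton. On an interval, both hold for the history of any Feller process with atomless transition laws. A family is also diffuse if some process is a Brownian motion with respect to it, whatever else it records.

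## 3 Characterization of Privacy-Preserving Records

**Reordered Quantile Records.** Fix a Borel injection $\phi:\Omega\to\mathbb R$, and let $F_t(\cdot\mid\theta_t)$ be its conditional distribution function. With $r$ uniform and independent of $\omega$, the quantile signal at date $t$ is
$$q_t=rF_t(\phi\mid\theta_t)+(1-r)F_t^-(\phi\mid\theta_t).$$
A *reordering* of $q_t$ rearranges the unit interval for each value of $\theta_t$, possibly at random, while preserving Lebesgue measure. We use the following one-date result.

**Lemma 1** (Strack and Yang 2024, Theorem 1 and its proof). *For a signal $\tilde s$ independent of $\theta_t$, the following are equivalent:*

*(i) $\tilde s$ is Blackwell equivalent to a reordering of $q_t$.*

*(ii) $\tilde s$ is conditionally revealing: $\omega$ is a function of $(\theta_t,\tilde s)$.*

*(iii) $\tilde s$ is Blackwell undominated among signals independent of $\theta_t$.*

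**Definition 4** (Reordered Quantile Record). A *reordered quantile record* is a privacy-preserving record $s$ such that $s_t$ is Blackwell equivalent to a reordering of $q_t$ for every $t\in T$.

**Definition 5** (Regular Records). A record is *regular* if the joint law of $(\theta_{\bar t},s_{\underline t})$ is absolutely continuous with respect to the product of its marginals.

A record is regular if $s_{\underline t}$ takes countably many values, or if it has finite mutual information with $\theta_{\bar t}$. With one date, every privacy-preserving record is regular.

Our main result is the following.

**Theorem 1** (Characterization of Privacy-Preserving Records). *Suppose that the privacy sets are continuous and diffuse.*

*(i) Every regular privacy-preserving record is dominated by a reordered quantile record. Conversely, every record dominated by a reordered quantile record is privacy-preserving.*

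*(ii) At every date $t$, a reordered quantile record is Blackwell undominated among all signals independent of $\theta_t$.*

The new content is the first sentence of part (i). Applied to the empty record, it shows that a reordered quantile record exists. At no date could a bureau holding this record obtain a strictly more informative compliant file, even if it regained access to the state.

For intuition, split the dates into short blocks, and take a finite statistic of the state. For each block, compute a rounded quantile of this statistic, conditional on everything protected or retained during the block. Because the block is short, one decoding rule works approximately throughout it.

Keeping all these quantiles would violate privacy, since their joint law depends on the protected history. We therefore encrypt each one with a remote digit of the information that becomes protected at the start of its block. Before the block, the encrypted quantile is pure noise. During the block, it can be decoded from $\theta_t$. After the block, it is deleted. Randomizing the block boundaries takes care of the dates at which a key is only partly formed. The Appendix makes the independence exact and repeats the construction with ever finer statistics.

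**Example 1** (The Role of the Assumptions). Let $T=\{0,1\}$ and $\omega=(x,z)$. Here $x$ is uniform on the unit circle, and $z$ is an independent standard normal vector in $\mathbb R^2$. Let $\theta_0=x$ and $\theta_1=(x,x\cdot z)$. The privacy sets are diffuse. The record with $s_0=z$ and $s_1$ constant is privacy-preserving but not regular.

If a privacy-preserving $s^\star$ dominates it, then $(s_1^\star,z)$ is independent of $x$. For bounded $g(s_1^\star)$ with mean zero, put $\varphi(\xi)=\mathbb E[g(s_1^\star)e^{i\xi\cdot z}]$. Privacy at date 1 gives $\varphi(cx)=0$ almost surely for every $c$, so $\varphi\equiv0$ by continuity. Hence $s_1^\star$ is uninformative, and it is not conditionally revealing.

The same argument applies when $z$ is uniform on $\{0,1\}^2$, $x$ is uniform on the three nonzero vectors, and $x\cdot z$ is taken modulo 2. The record is then regular, but the privacy sets are not diffuse.

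### 3.1 Records with a Prescribed Law

With one date, the quantile signal is uniform whatever the prior. The next result is the analogue for records.

**Theorem 2.** *Suppose that there are at least two dates, that the privacy sets are continuous and diffuse, and that $\mathcal P_{\bar t}=\mathcal F$. Let $(w_t)_{t\in T}$ be random variables on a standard probability space whose σ-algebras are decreasing, continuous and diffuse, with $w_{\bar t}$ constant. Then there is a reordered quantile record that has the law of $(w_t)$ and is a function of $\omega$ alone.*

*In particular, if $T=[0,1]$, there is a standard Brownian motion $B$, which is a function of $\omega$, such that for every $t$ the signal*
$$s_t=(B_u-B_t)_{t\le u\le1}$$
*is independent of $\theta_t$ and reveals $\omega$ together with $\theta_t$.*

### 3.2 Event Histories

Now let $T=[0,1]$. The protected history consists of a background variable $z_0$ and finitely many events $(\tau_n,z_n)$, with dates $0<\tau_1<\tau_2<\cdots$ in $(0,1]$. Put $\tau_0=0$, and put $\tau_n=\infty$ after the last event. The variable $\theta_t$ lists $z_0$ and the events with $\tau_n\le t$. Let $h_n=(z_0,\tau_1,z_1,\dots,\tau_n,z_n)$.

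**Theorem 3** (Event Histories). *Suppose that $\mathbb P[\tau_{n+1}=\infty\mid h_n]>0$ almost surely for every $n$. A reordered quantile record exists if and only if there is a finite measure $\mu$ on $(0,1]$ such that, for every $n$, almost surely,*
$$\mathbb P[\tau_{n+1}\in\cdot\mid h_n]\ll\mu\quad\text{on }(0,1].$$

The condition holds if events arrive with an intensity, on a fixed calendar, or both.

**Example 2** (A Private Due Date). A payment falls due at a date $z_0$ that is uniform on $(0,1)$. With probability $1/2$ a default occurs at $z_0$, and otherwise nothing happens. No finite measure has an atom at almost every $z_0$. Thus no privacy-preserving record is undominated at every date.

## 4 Optimizing over Privacy-Preserving Records

Suppose that an action $a_j$ is chosen from a finite set at each of the dates $t_1<\dots<t_n$, as a function of $s_{t_j}$. The payoff $u(\omega,a_1,\dots,a_n)$ is bounded and measurable.

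**Proposition 1.** *If the privacy sets are continuous and diffuse, the highest expected payoff over privacy-preserving records is attained by a reordered quantile record. It equals*
$$\max\ \mathbb E[u(\omega,a_1,\dots,a_n)]\quad\text{subject to}\quad(a_j,\dots,a_n)\perp\theta_{t_j}\ \text{ for all }j,\tag{1}$$
*where the maximum is over conditional laws of the actions given $\omega$.*

The constraints in (1) link the dates, so early payoffs may still have to be traded against later ones. The proposition shows that this trade-off never requires leaving the frontier.

## 5 Economic Applications

**Expiring Data.** Suppose that a bureau processes a completed history and that the protected part grows as the data age. If the history is a nondegenerate diffusion, such as an income path, Theorem 2 provides a file that stays undominated under routine deletion of its oldest part. If the history is a list of defaults as in §3.2, the answer depends on their timing. An undominated file can be maintained when defaults arrive at a hazard rate, but not when they occur on a private due date as in Example 2.

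**Staged Disclosure.** With time reversed, a record describes an agency whose secrets are gradually declassified and whose announcements cannot be withdrawn. When the privacy sets are continuous and diffuse, any regular compliant plan of announcements can be extended so that, at every date, nothing more could have been disclosed.

## 6 Discussion

### 6.1 Relation to Innovations

With finitely many dates, one can take the quantile of each new piece of protected information given the earlier ones, and retain the quantiles not yet protected (Rosenblatt 1952). This yields one reordered quantile record, but it need not dominate a given record.

The continuous-time analogue retains the future increments of a Brownian motion that drives the history. This can lose information, because a stochastic differential equation may have no strong solution (Tsirelson 1975). Changing the driving Brownian motion does not always help. The filtration of Walsh's Brownian motion on three rays cannot be immersed in any Brownian filtration (Tsirelson 1997).

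Theorem 2 nevertheless applies to Walsh's process. There is no conflict, because the theorem does not require the deleted increments of $B$ to determine $\theta_t$.

### 6.2 Scope

The records in Theorems 1 and 2 are obtained as limits, and we give no finite algorithm for them. Their properties hold almost surely at each date, with a null set that may depend on the date. We do not characterize which irregular records can be completed.

## 7 Conclusion

For regular records, the reordered quantile characterization extends from one collection of privacy sets to any continuous, diffuse chain of them. For the event histories of §3.2, the frontier can be maintained exactly when one measure dominates the conditional laws of the event dates. A criterion that covers all chains remains open.

## Appendix

**Setting.** Let $T$ be compact with at least two dates. A *limit date* is a date approached from the right by other dates.

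Let $X,Y,V$ be standard probability spaces with product measure $\lambda$. Write $\|\cdot\|$ for the $L^1(\lambda)$ norm and $\mathsf E$ for expectation under $\lambda$. The spaces will carry the protected information, the given record, and the added information. We assume:

- $X$ has an increasing, continuous, diffuse family $(\mathcal X_t)$.
- $Y$ has a decreasing, left-continuous family $(\mathcal Y_t)$.
- $V$ has a decreasing, continuous, diffuse family $(\mathcal V_t)$.
- The largest member of each family is the full σ-algebra.

Put $\mathcal S_t=\mathcal Y_t\otimes\mathcal V_t$. Let $\Pi^X_t$ be the contraction of $L^1(\lambda)$ that conditions the $X$ coordinate on $\mathcal X_t$, and define $\Pi^Y_t$ and $\Pi^V_t$ likewise. These operators commute. Sums of product functions are dense in $L^1(\lambda)$, so $\Pi^X_tg$ and $\Pi^V_tg$ are continuous in $t$, and $\Pi^Y_tg$ is left-continuous. By martingale convergence, the latter has a right limit $\Pi^Y_{t+}g$ at each limit date.

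A *coupling* is a law on $X\times(Y\times V)$ with the same two marginals as $\lambda$. Couplings form a compact metrizable space under convergence on measurable rectangles $A\times A'$, where $A\subseteq X$ and $A'\subseteq Y\times V$. A function is *simple* if it takes finitely many values, each on a finite union of such rectangles.

A density $f\ge0$ is *admissible* if $\mathsf E[f\mid\mathcal X_t\otimes\mathcal S_t]=1$ for all $t$. We identify it with the coupling $f\lambda$.

**Lemma A.1** (Rokhlin 1952). *Let $\mathcal G\subseteq\mathcal G'$ be σ-algebras on a standard probability space, with $\mathcal G'$ atomless conditional on $\mathcal G$. Then $\mathcal G'=\mathcal G\vee\sigma(U)$ for some uniform $U$ independent of $\mathcal G$.*

For the next lemma, fix dates $d_1<\dots<d_m<\bar t$, called *cuts*, and let $d_0=-\infty$. Define the *blocks* $J_k$ and associated σ-algebras by
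$$J_k=T\cap(d_{k-1},d_k],\qquad\mathcal S^k=\bigvee_{t\in J_k}\mathcal S_t,\qquad\mathcal H_k=\mathcal X_{d_k}\otimes\mathcal S^k.$$
For $N\ge2$ and functions $(f_q)_{q\in\mathbb Z_N^m}$, write $f_{[k,j]}=\sum_{q:q_k=j}f_q$.

**Lemma A.2** (Encryption). *Let $f_q\ge0$ be integrable, with sum $f$. Suppose that, for each $k$, $\mathsf E[f_{[k,j]}\mid\mathcal H_k]$ does not depend on $j$. Then there are functions $f^n\ge0$ that vanish where $f$ does, maps $D^n:X\times V\to\mathbb Z_N^m$, and positive numbers $\delta_n\to0$ such that:*

*(a) $\mathsf E[f^n-f\mid\mathcal G]=0$ for each $\mathcal G=\mathcal X_t\otimes\mathcal S_t$, and for the σ-algebra $\mathcal G$ generated by the $X$ and $Y$ coordinates.*

*(b) $\|f^n-N^mf_{D^n}\|\to0$. Moreover, $\mathsf E[gN^m\mathbf 1\{D^n=q\}]\to\mathsf E[g]$ for all $q$ and all integrable $g$.*

*(c) $D^n_k$ is $\mathcal X_u\otimes\mathcal S_{d_k}$-measurable for some $u\in J_k$. If $d_{k-1}$ is a limit date, then $u<d_{k-1}+\delta_n$. Otherwise $u=\min J_k$.*

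*Proof.* **Step 1: Keys.** Fix $\delta>0$ smaller than all distances between cuts. If $d_k$ is not a limit date, let $a_k=d_k$ and let $b_k=c_k$ be the next date. Otherwise choose dates $d_k<a_k=b_k<c_k<d_k+\delta$. In both cases, every date above $a_k$ is at least $b_k$, and $c_k\le d_{k+1}$ for $k<m$. Put $a_0=-\infty$.

Apply Lemma A.1 along the finite chain of $\mathcal X_t$ with $t$ among $\underline t,\bar t$ and the $a_k,c_k$. This identifies $X$ with the product of a base space and copies of $[0,1]$. Each member of the chain is generated by an initial segment of the coordinates. Do the same for $V$, using the dates $\underline t,\bar t$ and the $d_k,b_k$.

For $k\ge2$, let $U_k$ be the coordinate that extends $\mathcal X_{a_{k-1}}$ to $\mathcal X_{c_{k-1}}$. For $k\ge1$, let $U_k'$ be the coordinate that extends $\mathcal V_{b_k}$ to $\mathcal V_{d_k}$. Fix an integer $p\ge1$. Let $D_k$ be the sum modulo $N$ of the $p$-th base-$N$ digits of $U_k$ and $U_k'$, using only $U_1'$ when $k=1$. Then (c) holds with $\delta$ in place of $\delta_n$.

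Let $\sigma_k$ and $\sigma_k'$ add one, modulo $N$, to the respective digits. They generate a finite commutative group $\Gamma$ of $\lambda$-preserving maps, with these properties:

- Each of $\sigma_k,\sigma'_k$ adds one to $D_k$ and leaves the other $D_l$ unchanged.
- The map $\sigma_k$ fixes every set in $\mathcal X_{a_{k-1}}$, and $\sigma'_k$ fixes every set in $\mathcal V_{b_k}$.
- For integrable $g$, $\max_{\sigma\in\Gamma}\|g\circ\sigma-g\|\to0$ as $p\to\infty$.
- $\Gamma$ maps $\mathcal H_k^\delta:=\mathcal X_{a_k}\otimes\mathcal S^k$ onto itself.

For the last property, note that the $V$ factor of $\mathcal S^k$ is $\mathcal V_{\inf J_k}$ by continuity, and that $\inf J_k$ is $\underline t$, $d_{k-1}$ or $b_{k-1}$.

**Step 2: Invariant weights.** Let $\tilde f_q=\min_{\sigma\in\Gamma}f_q\circ\sigma$. Put
$$\pi_{kj}=\mathsf E[\tilde f_{[k,j]}\mid\mathcal H_k^\delta],\qquad\bar\pi_k=\frac1N\sum_j\pi_{kj}.$$
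All these functions are $\Gamma$-invariant. Let $M_k$ be the stochastic matrix that keeps $j$ with probability $\min\{1,\bar\pi_k/\pi_{kj}\}$, and otherwise moves it to $j'$ with probability proportional to $(\bar\pi_k-\pi_{kj'})^+$. If $\pi_{kj}=0$, it keeps $j$. Define
$$\hat f_{q'}=\sum_q\tilde f_q\prod_kM_k(q_k,q'_k).$$
The $\hat f_q$ are $\Gamma$-invariant, and $\sum_q\hat f_q=\sum_q\tilde f_q\le f$. Since $M_k$ is $\mathcal H_k^\delta$-measurable,
$$\mathsf E[\hat f_{[k,j]}\mid\mathcal H_k^\delta]=\bar\pi_k\quad\text{for all }j.\tag{2}$$
Counting the mass that is moved gives
$$\sum_q\|\hat f_q-\tilde f_q\|\le2\sum_{k,j}\|(\pi_{kj}-\bar\pi_k)^+\|.\tag{3}$$
Set
$$f'=f+\Delta,\qquad\Delta=N^m\hat f_D-\sum_q\hat f_q.$$
Then $f'\ge0$, and $f'$ vanishes where $f$ does.

**Step 3: Property (a).** Let $t\in(a_{k-1},a_k]$. Every set in $\mathcal X_t\otimes\mathcal S_t$ is fixed by $\sigma_l$ for $l>k$ and by $\sigma'_l$ for $l<k$. The average of $\Delta$ over the group generated by these maps is
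$$N\hat f_{[k,D_k]}-\sum_j\hat f_{[k,j]}.$$
Because $D_k$ is $\mathcal H_k^\delta$-measurable, (2) shows that this average has conditional mean zero given $\mathcal H_k^\delta$. As $\mathcal X_t\otimes\mathcal S_t\subseteq\mathcal H_k^\delta$, we get $\mathsf E[\Delta\mid\mathcal X_t\otimes\mathcal S_t]=0$.

If $t>a_m$, every set in $\mathcal X_t\otimes\mathcal S_t$ is fixed by all the $\sigma'_l$. So is every set determined by the $X$ and $Y$ coordinates. The average of $\Delta$ over the group generated by the $\sigma'_l$ is zero. This proves (a) for $f'$.

**Step 4: Property (b).** As $p\to\infty$, we have $\tilde f_q\to f_q$ and hence $\pi_{kj}\to\mathsf E[f_{[k,j]}\mid\mathcal H^\delta_k]$. As $\delta\to0$, continuity of $(\mathcal X_t)$ makes this limit converge to $\mathsf E[f_{[k,j]}\mid\mathcal H_k]$, which does not depend on $j$. By (3), $\sum_q\|\hat f_q-f_q\|$ tends to zero in this iterated limit. Also,
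$$\|f'-N^mf_D\|\le(1+N^m)\sum_q\|\hat f_q-f_q\|.$$
Finally, the $\Gamma$-average of $N^m\mathbf 1\{D=q\}$ is one. Thus, for fixed $\delta$, $\mathsf E[gN^m\mathbf 1\{D=q\}]\to\mathsf E[g]$ as $p\to\infty$. Since $L^1(\lambda)$ is separable, a diagonal choice of $(\delta_n,p_n)$ gives (b). □

**Tests.** A *test* is a simple function $e$ with values in $\{1,\dots,L\}$ for some $L$. A coupling $\rho$ *$\varepsilon$-reveals $e$ on* $C\subseteq T$ if $C$ is covered by finitely many intervals $[u,v]$, with $u,v\in T$, each of which has a simple $\mathcal X_u\otimes\mathcal S_v$-measurable function $\psi$ with $\rho(\psi\ne e)<\varepsilon$. This is an open condition on $\rho$.

For a limit date $t$ and an integrable $g$, define the jump
$$\kappa_t(g,e)=\sum_{l=1}^L\big\|(\Pi^Y_t-\Pi^Y_{t+})(g\mathbf 1\{e=l\})\big\|.$$
Only finitely many dates have a jump above any positive level. Otherwise a strictly monotone sequence of them would contradict the existence of one-sided limits. For $\varepsilon\in(0,1)$, put
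$$K=\lceil4/\varepsilon\rceil,\qquad\gamma=\frac{\varepsilon}{24KL},\qquad Z(g,e,\varepsilon)=\{t:\kappa_t(g,e)\ge\gamma\}.$$

**Lemma A.3** (One Round). *Fix a date $d<\bar t$, an admissible $f$, a test $e$, and $\varepsilon\in(0,1)$. Let $Z=Z(f,e,\varepsilon)$. There are positive numbers $\delta_n\to0$ and admissible $f^n$, converging to $f$ as couplings and having the same marginal on $X\times Y$, with the following properties. Write $I_n=\bigcup_{z\in Z}(z,z+\delta_n)$.*

*(i) For large $n$, $f^n$ $\varepsilon$-reveals $e$ on $\{t\in T:t\le d\}\setminus I_n$.*

*(ii) For any test $e'$ and any $\varepsilon'\in(0,1)$, $Z(f^n,e',\varepsilon')\cap I_n=\varnothing$ for large $n$.*

*Proof.* **Step 1: Blocks.** Let $g_l=f\mathbf 1\{e=l\}$. There is $\ell>0$ such that
$$\sum_l\|(\Pi_u-\Pi_v)g_l\|\le\gamma\quad\text{for }\Pi=\Pi^X,\Pi^Y,\Pi^V,\tag{4}$$
whenever $u<v<u+\ell$ and $Z\cap[u,v)=\varnothing$.

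For $\Pi^X$ and $\Pi^V$ this is uniform continuity. For $\Pi^Y$, suppose instead that violating pairs $u_n<v_n$ converge to a date $t$. Left-continuity excludes $v_n\le t$ for large $n$, and the existence of right limits excludes $t<u_n$. Hence $u_n\le t<v_n$, so $t$ is a limit date outside $Z$. The left side of (4) then tends to $\kappa_t(f,e)<\gamma$, a contradiction.

We form $K$ systems of cuts. For system $i$, take the grid $\ell(i/K+\mathbb Z)\cap[\underline t,d]$, and replace each grid point by the largest date not above it. Then add $d$ and the points of $Z$ below $d$. Any two dates $u<v$ in one block satisfy the conditions for (4).

A cut that is a limit date outside $Z\cup\{d\}$ must itself be a grid point, so it belongs to only one system. By Lemma A.1, choose a $\mathcal V_d$-measurable variable $O$ that is uniform on $\{1,\dots,K\}$. It selects the system.

**Step 2: Quantiles.** Fix a system and a block $J_k$, and let $\mathcal G_k=\mathcal X_{\inf J_k}\otimes\mathcal S_{d_k}\subseteq\mathcal H_k$. Applying (4) to each of the three factors gives
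$$\sum_l\big\|\mathsf E[g_l\mid\mathcal H_k]-\mathsf E[g_l\mid\mathcal G_k]\big\|\le3\gamma.$$
The same bound holds for the difference of the conditional expectations of $f=\sum_lg_l$. Under $f\lambda$, let $\beta$ and $\beta'$ be the conditional laws of $e$ given $\mathcal H_k$ and $\mathcal G_k$. The identity
$$(\beta_l-\beta'_l)\,\mathsf E[f\mid\mathcal H_k]=\big(\mathsf E[g_l\mid\mathcal H_k]-\mathsf E[g_l\mid\mathcal G_k]\big)-\beta'_l\big(\mathsf E[f\mid\mathcal H_k]-\mathsf E[f\mid\mathcal G_k]\big)$$
shows that $\sum_l|\beta_l-\beta'_l|$ has mean at most $6\gamma$ under $f\lambda$.

Let $F$ and $F'$ be the distribution functions of $\beta$ and $\beta'$. Using auxiliary randomization, let $\xi_k$ be the randomized quantile of $e$ under $F$. It is uniform and independent of $\mathcal H_k$, and $e=\min\{l:F(l)>\xi_k\}$ almost surely. Fix an integer $N\ge4KL/\varepsilon$ and put
$$Q_k=\lfloor N\xi_k\rfloor,\qquad\psi_k(j)=\min\{l:F'(l)>j/N\}.$$
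Each $\psi_k(j)$ is $\mathcal G_k$-measurable. Given $\mathcal H_k$, the events $\{F(l)>\xi_k\}$ and $\{F'(l)>Q_k/N\}$ differ with probability at most $|F(l)-F'(l)|+1/N$. Therefore
$$\Pr[\psi_k(Q_k)\ne e]\le L(6\gamma+1/N)\le\frac{\varepsilon}{2K}.\tag{5}$$

**Step 3: Encryption.** For system $i$, which has $m_i$ cuts, define
$$f_{i,q}=f\,\mathbf 1\{O=i\}\Pr[Q=q\mid x,y,v].$$
Since $O$ is measurable with respect to every $\mathcal H_k$, these functions satisfy the hypothesis of Lemma A.2. That lemma gives $f_i^n$ and $D_i^n$. Let $\delta_n$ be the largest of the $K$ numbers it provides, and let $f^n=\sum_if_i^n$.

By (a), $f^n$ is admissible and has the required marginal. By (b), it converges to $f$ as a coupling. The function $f^n_i$ vanishes off $\{O=i\}$. So (b) and (5) give, for every block $k$ of system $i$,
$$\lim_n\,(f^n\lambda)\big(O=i,\ \psi_k(D^n_{i,k})\ne e\big)=\sum_q\mathsf E\big[f_{i,q}\mathbf 1\{\psi_k(q_k)\ne e\}\big]\le\frac\varepsilon{2K}.\tag{6}$$

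By (c), the decoder $\psi_k(D^n_{i,k})$ is $\mathcal X_u\otimes\mathcal S_{d_k}$-measurable for some $u\in J_k$. Say that it *serves* the dates in $[u,d_k]$. A date $t\le d$ is served in system $i$ unless it lies less than $\delta_n$ above a cut of that system that is a limit date.

For large $n$, these short intervals are disjoint for distinct cuts. Each date $t\le d$ outside $I_n$ is then served in all systems but at most one. On $\{O=i\}$, use the decoder of system $i$ that serves $t$, and guess a constant if there is none. By (6), the error probability is at most $\varepsilon/2+1/K+o(1)$, which is below $\varepsilon$ for large $n$.

Only finitely many combined decoders arise. Each is $\mathcal X_u\otimes\mathcal S_v$-measurable, where $[u,v]\ni t$ is the intersection of the served intervals. Approximating each by a simple function with the same measurability proves (i).

**Step 4: Jumps.** The map $g\mapsto\kappa_t(g,e')$ is a seminorm bounded by $2\|g\|$. Multiplication by $\mathbf 1\{D_i^n=q\}$ commutes with $\Pi^Y$, so it does not increase this seminorm. By (b), uniformly in $t$,
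$$\kappa_t(f^n,e')\le o(1)+\sum_{i,q}N^{m_i}\kappa_t(f_{i,q},e').$$
The sum does not depend on $n$. It exceeds half the threshold defining $Z(\cdot,e',\varepsilon')$ at only finitely many dates. For large $n$, none of them lies in $I_n$. This proves (ii). □

**Lemma A.4** (The Limit). *Let $f_0$ be admissible, and let $d<\bar t$ be a date. There is a coupling $\rho$, with the same marginal on $X\times Y$ as $f_0$, such that:*

*(i) $\mathcal X_t$ and $\mathcal S_t$ are independent under $\rho$ for every $t$.*

*(ii) $\mathcal X_t\otimes\mathcal S_t$ is the full σ-algebra, up to $\rho$-null sets, for every $t\le d$.*

*If $Y$ is a single point, (ii) can be obtained for every $t\in T$.*

*Proof.* Choose tests $e_1,e_2,\dots$ that generate the full σ-algebra, each a function of the next. Let $\varepsilon_n=2^{-n}$. Given $f_{n-1}$, put $Z_n=Z(f_{n-1},e_n,\varepsilon_n)$, and let $Z_0=\varnothing$.

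Lemma A.3 provides an admissible $f_n$, with the same marginal on $X\times Y$ and as close to $f_{n-1}$ as we wish. It also provides $\delta_n\le2^{-n}$ such that, with $I_n=\bigcup_{z\in Z_n}(z,z+\delta_n)$:

1. $f_n$ $\varepsilon_n$-reveals $e_n$ on $\{t\le d\}\setminus I_n$;
2. $I_n$ contains no point of $Z_{n-1}\cup Z_{n+1}$.

In property 2, the finite set $Z_{n-1}$ is avoided by taking $\delta_n$ small, and $Z_{n+1}$ is avoided by Lemma A.3(ii).

Property 1 is open, so it holds throughout a closed ball around $f_n$ of radius at most $2^{-n}$. At each stage, choose $f_n$ and its ball inside the interior of the previous ball. The $f_n$ then converge to a coupling $\rho$ that has property 1 for every $n$. The marginal condition and (i) are conditions on rectangles, so they pass to $\rho$.

Every date $t$ lies outside infinitely many $I_n$. Indeed, suppose that $t\in(z,z+\delta_n)\cap(z',z'+\delta_{n+1})$ with $z\in Z_n$ and $z'\in Z_{n+1}$. Property 2 excludes both $z<z'$ and $z'<z$. If $t$ belonged to $I_n$ for all large $n$, a single $z$ would therefore satisfy $z<t<z+\delta_n$ for all large $n$. This is impossible.

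Thus, for each $t\le d$ and each $j$, the test $e_j$ can be approximated arbitrarily well under $\rho$ by $\mathcal X_t\otimes\mathcal S_t$-measurable functions. This proves (ii).

If $Y$ is a single point, all the sets $Z_n$ are empty. The setting is then unchanged when time is reversed and $X$ and $V$ are exchanged. Choose dates $d<\bar t$ and $d'>\underline t$ such that every date is at most $d$ or at least $d'$. For each test, apply Lemma A.3 with $d$ and then its mirror image with $d'$, again using nested balls. The limit satisfies (ii) at all dates. □

**Proof of Theorem 1.** Part (ii) follows from Lemma 1. The converse in (i) holds because functions of $s^\star_t$ are independent of $\theta_t$.

Let $s$ be regular and privacy-preserving. The joint law of $\omega$ and $s_{\underline t}$ can be represented as $\omega=\Phi(\theta_{\bar t},U,s_{\underline t})$, with $U$ uniform and independent of $(\theta_{\bar t},s_{\underline t})$. Add the date $t^*=\bar t+1$, and define three spaces.

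- $X$ is the space of $(\theta_{\bar t},U)$. Let $\mathcal X_t=\sigma(\theta_t)$ for $t\in T$, and let $\mathcal X_{t^*}$ be full.
- $Y$ is the space of $s_{\underline t}$. Let $\mathcal Y_t=\bigcap_{u<t}\sigma(s_u)$ if $t$ is approached from the left by dates. Let $\mathcal Y_t=\sigma(s_t)$ for the other $t\in T$, and let $\mathcal Y_{t^*}$ be trivial.
- $V$ is Wiener space on $[\underline t,t^*]$, and $\mathcal V_t$ is generated by the increments after $t$.

These families satisfy the assumptions of the Appendix on $T\cup\{t^*\}$. Moreover, $\mathcal Y_t$ contains $\sigma(s_t)$ and is independent of $\theta_t$ under the original law. At a date approached from the left, this holds because $\mathcal Y_t$ is independent of each $\theta_u$ with $u<t$, and these generate $\mathcal P_t$ by continuity.

By regularity, $(\theta_{\bar t},s_{\underline t})$ has a density $f_0$. By the independence just shown, $f_0$ is admissible as a function on $X\times Y\times V$. Apply Lemma A.4 on $T\cup\{t^*\}$ with $d=\bar t$, and define $\omega$ by $\Phi$ under the resulting coupling.

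The marginal on $X\times Y$ is unchanged, so $(\omega,s)$ has its original law. Let $s_t^\star$ generate $\mathcal S_t$. Then $s^\star$ is a record that dominates $s$. At each $t\in T$, it is independent of $\theta_t$ and conditionally revealing. Lemma 1 completes the proof. □

**Proof of Theorem 2.** Let $X=\Omega$ and $\mathcal X_t=\mathcal P_t$. Let $Y$ be a point, and let $V$ be the space of $w_{\underline t}$, with $\mathcal V_t=\sigma(w_t)$. Apply the last statement of Lemma A.4 to $f_0=1$.

Under the resulting coupling, $(w_t)$ has its given law. At every date it is independent of $\theta_t$ and conditionally revealing, so it is a reordered quantile record. Since $\mathcal V_{\bar t}$ is trivial, Lemma A.4(ii) at $\bar t$ shows that $w_{\underline t}$ is a function of $\omega$. The future increments of Brownian motion satisfy the assumptions on $(w_t)$. □

**Proof of Theorem 3.** *Sufficiency.* Define a finite measure $\Lambda_n$ on $(0,1]$ by
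$$\Lambda_n((0,u]\mid h_n)=-\log\mathbb P[\tau_{n+1}>u\mid h_n].$$
For almost every $h_n$, the survival probability is bounded away from zero, so $\Lambda_n\ll\mu$. Choose a jointly measurable density $\alpha_n(u\mid h_n)$ that vanishes for $u\le\tau_n$.

Take independently $z_0$, a uniform variable $U$, and Poisson random measures $\Xi_0,\Xi_1,\dots$ on $(0,1]\times(0,\infty)\times[0,1]$ with intensity $\mu\otimes\mathrm{Leb}\otimes\mathrm{Leb}$. Given $h_n$, consider the finitely many points $(u,b,c)$ of $\Xi_n$ with $b\le\alpha_n(u\mid h_n)$. Select the one with the least $u$, breaking ties by the least $b$.

Set $\tau_{n+1}=u$, and use $c$ to draw $z_{n+1}$ from its conditional law. If there is no such point, set $\tau_{n+1}=\infty$. The probability of no such point up to $u$ is $\exp(-\Lambda_n((0,u]\mid h_n))$, so the history has the correct law. Use $U$ to draw $\omega$ given $\theta_1$.

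Let $s_t$ consist of $U$ and the points of all the $\Xi_n$ with dates after $t$. The variable $\theta_t$ depends only on $z_0$ and the points with dates up to $t$, so it is independent of $s_t$. Given $(\theta_t,s_t)$, the recursion can be continued to recover $\omega$. Lemma 1 applies.

*Necessity.* Let $s$ be a reordered quantile record. Let $\Pi_u$ be the projection of $L^2(\sigma(s_0))$ onto $L^2(\sigma(s_u))$, with $\Pi_u=\Pi_1$ for $u>1$. This decreasing family defines a projection-valued measure $E$ on $(0,1]$ by $E((u,v])=\Pi_{u+}-\Pi_{v+}$. For a dense sequence $(g_i)$ in the unit ball, put
$$\mu=\sum_i2^{-i}\|E(\cdot)g_i\|_2^2.$$
If $\mu(A)=0$, then $E(A)=0$. So for every $g$, the Stieltjes measure of $u\mapsto-\|\Pi_{u+}g\|_2^2$ is absolutely continuous with respect to $\mu$.

Fix $n$ and a rational $t\in[0,1)$. Condition on a value of $\theta_t$ that lists exactly $n$ events; the following statements hold for almost every such value. The signal $s_t$ keeps its law, and $g=\mathbf 1\{\tau_{n+1}=\infty\}$ becomes a function of $s_t$. Let $G$ be the conditional survival function of $\tau_{n+1}$, so that $G(1)>0$.

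Take a rational $u\in(t,1]$. The event $\{\tau_{n+1}>u\}$ is independent of $s_u$, and $\theta_u$ is constant on it. Because $s_u$ is conditionally revealing,
$$g=\mathbf 1\{\tau_{n+1}>u\}\,\chi(s_u)$$
for some indicator function $\chi$. Hence $\Pi_ug=G(u)\chi$ and $\mathbb E[\chi]=G(1)/G(u)$. It follows that
$$\|\Pi_ug\|_2^2=G(1)\,G(u).$$
Taking right limits shows that $-\mathrm dG\ll\mu$ on $(t,1]$.

On $(t,1]$, $G$ is proportional to $\mathbb P[\tau_{n+1}>\cdot\mid h_n]$. Since $\mathbb P[\tau_{n+1}>t\mid h_n]>0$, the conclusion holds for almost every $h_n$ with $\tau_n\le t$. Letting $t$ decrease to $\tau_n$ through the rationals completes the proof. □

**Proof of Proposition 1.** Under any privacy-preserving record, $(a_j,\dots,a_n)$ is a function of $s_{t_j}$, so the constraints in (1) hold. The conditional action probabilities that satisfy them form a nonempty weak* compact subset of a finite product of copies of $L^\infty(\mathbb P)$. The objective is weak* continuous, so the maximum is attained.

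For a maximizer, the record $s_t=(a_j:t_j\ge t)$ is privacy-preserving. It takes finitely many values, so it is regular. By Theorem 1, a reordered quantile record dominates it and therefore implements the same actions. □

## References

Brémaud, P. and L. Massoulié (1996) "Stability of Nonlinear Hawkes Processes," *Annals of Probability*, 24, 1563–1588.

Burton, R., M. Keane, and J. Serafin (2000) "Residuality of Dynamical Morphisms," *Colloquium Mathematicum*, 84/85, 307–317.

Ercan, E. (2026) "Vector Balancing in Convex Order," arXiv:2609.38228.

He, K., F. Sandomirskiy, and O. Tamuz (2023) "Private Private Information," arXiv:2112.14356.

Koufogiannis, F., S. Han, and G. J. Pappas (2016) "Gradual Release of Sensitive Data under Differential Privacy," *Journal of Privacy and Confidentiality*, 7 (2).

Rassouli, B., F. E. Rosas, and D. Gündüz (2019) "Data Disclosure under Perfect Sample Privacy," arXiv:1904.01711.

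Rokhlin, V. A. (1952) *On the Fundamental Ideas of Measure Theory*, American Mathematical Society Translations, 71.

Rosenblatt, M. (1952) "Remarks on a Multivariate Transformation," *Annals of Mathematical Statistics*, 23, 470–472.

Shannon, C. E. (1949) "Communication Theory of Secrecy Systems," *Bell System Technical Journal*, 28, 656–715.

Strack, P. and K. H. Yang (2024) "Privacy-Preserving Signals," *Econometrica*, 92 (6), 1907–1938.

Sudakov, V. N. (1979) *Geometric Problems in the Theory of Infinite-Dimensional Probability Distributions*, Proceedings of the Steklov Institute of Mathematics, 141.

Tsirelson, B. (1975) "An Example of a Stochastic Differential Equation Having No Strong Solution," *Theory of Probability and Its Applications*, 20, 416–418.

——— (1997) "Triple Points: From Non-Brownian Filtrations to Harmonic Measures," *Geometric and Functional Analysis*, 7, 1096–1142.

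Xu, Z. and W. Zhao (2025) "Privacy-Constrained Signals," arXiv:2511.21196.
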